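# A Short Proof of the Large Sample Theory for Causal Survival Analysis with Clustered Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Censoring, confounding and interference within clusters often occur in the same study. Lee et al. (2024) proposed a cross-fitting estimator for such data. Their main theorem asserts that it is consistent and asymptotically normal, and that its variance can be estimated consistently. In this paper, a short elementary proof is given. The censoring term is integrated by parts before any expectation is taken, after which one formula controls both the bias and the mean square error of the estimating function. Consistency and variance estimation are established under the printed rate conditions. Asymptotic normality is established under the rate conditions used in the original proof. These are stronger than the printed ones, which a counterexample shows to be insufficient.

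## 1 Introduction

In vaccine studies and many other settings, the time until an individual has an event may depend on who else in the same household or village is treated. Such clustered interference was studied by Sobel (2006) and Hudgens and Halloran (2008). For uncensored outcomes, Lee, Zeng and Hudgens (2025) constructed efficient estimators of the effects of stochastic treatment policies. Lee, Zeng, Emch, Clemens and Hudgens (2024), cited below as Lee et al., extended the construction to right censored outcomes.

Inference with their estimator rests on their Theorem 1, whose proof has two long parts. The bias is found by taking the mean of a fitted censoring martingale, integrating by parts against a ratio of survival functions, expanding that ratio, and rearranging a double integral. The mean square error is then bounded in a separate term-by-term calculation. This brings in the error of the censoring hazard, for which no rate is assumed.

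Without interference, a more convenient form of the estimating function is known, in which the integral is taken against the event process. Rytgaard, Eriksson and van der Laan (2023) and Westling et al. (2024) use it for survival probabilities and derive its remainder. Its equality with the censoring form is shown by Baer, Ertefaie and Strawderman (2025, Theorem 4) and Jain, Zhang and Bates (2026, Lemma 4). For restricted means, Tenkorang, Duah and Nyarko (2026, Lemma 4) obtain it by the differentiation used below. However, these results concern single units and particular outcome transformations. General outcomes are treated by Rubin and van der Laan (2007) and Sandqvist (2024), but the latter's bias formula again involves the censoring hazard.

In this paper, the event form is derived for an arbitrary bounded transformation and made to carry the whole proof. The survival analysis then consists of one integration by parts and one use of the product rule. Martingale theory, the censoring hazard, double integrals and lower bounds on the event survival function are all avoided. The identities have the precedents just named. What is new is the resulting proof, along with a counterexample that identifies a necessary correction to the printed statement. No result of the papers above is assumed.

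## 2 Causal estimands

### 2.1 Data structure

There are $m$ independent clusters with common distribution $P$, and the cluster index is suppressed. A cluster has $N$ units, covariates $\mathbf X$ and treatments $\mathbf A\in\{0,1\}^N$. Write $W=(\mathbf A,\mathbf X,N)$. Unit $j$ has potential event times $T_j(\mathbf a)$, event time $T_j\in(0,\infty)$ and censoring time $C_j>0$. The observed data are $W$, $Y_j=T_j\wedge C_j$ and $\Delta_j=1(T_j\le C_j)$.

Bold symbols denote vectors indexed by $j$, $|\cdot|$ is the Euclidean norm, and $\sum_{\mathbf a}$ runs over $\{0,1\}^N$. Dependence on $(\mathbf X,N)$ is left implicit. A function of $\mathbf a$ written without its argument is evaluated at $\mathbf A$.

### 2.2 Assumptions and identifiability

For a transformation $R$, applied coordinatewise, and a weight vector $\mathbf w(\mathbf a)$, the target is
$$\Psi=E\sum_{\mathbf a}\mathbf w(\mathbf a)^\top R\{\mathbf T(\mathbf a)\}.$$
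Let $H(\mathbf a)=\mathrm{pr}(\mathbf A=\mathbf a\mid\mathbf X,N)$ and $\boldsymbol\mu(\mathbf a)=E\{R(\mathbf T)\mid \mathbf A=\mathbf a,\mathbf X,N\}$.

**Assumption 1** (Identification).

- (I1) $\mathbf T=\mathbf T(\mathbf A)$.
- (I2) Each $\mathbf T(\mathbf a)$ is independent of $\mathbf A$ given $(\mathbf X,N)$.
- (I3) $H(\mathbf a)>0$ wherever $\mathbf w(\mathbf a)\ne\mathbf 0$.
- (I4) $C_j$ is independent of $T_j$ given $W$.

Conditioning on $(\mathbf X,N)$ and using (I1)–(I3) gives
$$\Psi=E\sum_{\mathbf a}\mathbf w(\mathbf a)^\top\boldsymbol\mu(\mathbf a).\tag{1}$$

## 3 Methods

### 3.1 Nuisance functions

Given $W$, let $S_j$ and $\lambda_j$ be the survival function and hazard of $T_j$, and let $G_j$ be the survival function of $C_j$. Put
$$q_j(t)=E\{R(T_j)\mid T_j>t,W\}=\frac1{S_j(t)}\int_t^\infty R\,S_j\lambda_j\,du,$$
so that $q_j(0)=\mu_j$. As in the proofs of Lee et al., time is continuous. True and fitted event survival functions are absolutely continuous, with hazard zero where they vanish. True and fitted censoring survival functions are continuous.

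The weights may depend on $P$, and $\boldsymbol\phi(\mathbf A;\mathbf a)$ denotes their conditional influence function. Only one of its defining properties is needed.

**Assumption 2** (Centering). (C1) $E\{\boldsymbol\phi(\mathbf A;\mathbf a)\mid\mathbf X,N\}=\mathbf 0$.

### 3.2 Estimators

Let $\mathbf g=\mathbf w/H$ and $M_j(t)=1(Y_j\le t,\Delta_j=0)+\log G_j(Y_j\wedge t)$. The estimating function of Lee et al. is
$$\varphi=\sum_{\mathbf a}\{\mathbf w(\mathbf a)+\boldsymbol\phi(\mathbf A;\mathbf a)\}^\top\boldsymbol\mu(\mathbf a)+\mathbf g^\top\mathbf Z,\qquad
Z_j=\frac{\Delta_jR(Y_j)}{G_j(Y_j)}-\mu_j+\int_0^\infty\frac{q_j}{G_j}\,dM_j .\tag{2}$$
A hat indicates that $(S_j,G_j,H,\mathbf w,\boldsymbol\phi)$ are replaced by estimates. For these expressions to be defined, it is understood that $\widehat G_j(Y_j)>0$, that $\boldsymbol\phi(\mathbf A;\mathbf a)=\mathbf 0$ where $H(\mathbf a)=0$, and that $0/0=0$.

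The clusters are split, independently of the data, into a fixed number $K$ of folds whose sizes satisfy $m_k/m\to1/K$. Let $\mathbb P_m^k$ be the average over fold $k$, and let $\widehat\varphi_k$ be fitted on the other folds. The estimator and its variance estimator are
$$\widehat\Psi=\frac1K\sum_k\mathbb P_m^k\widehat\varphi_k,\qquad
\widehat\sigma^2=\frac1K\sum_k\mathbb P_m^k(\widehat\varphi_k-\widehat\Psi)^2 .$$

## 4 Theoretical results

### 4.1 Bias and mean square error

Below, $Pf$, $\|f\|=(P|f|^2)^{1/2}$ and conditional expectations treat the fitted functions as fixed. The fold index is omitted where possible. Define the errors
$$\ell_j=\int_0^\infty|\widehat\lambda_j-\lambda_j|\,dt,\qquad
\kappa_j=\sup_t|\widehat G_j-G_j|,\qquad
\boldsymbol\delta(\mathbf a)=(\widehat{\mathbf w}-\mathbf w)(\mathbf a)+E\{\widehat{\boldsymbol\phi}(\mathbf A;\mathbf a)\mid\mathbf X,N\}.$$

**Assumption 3** (Bounds and rates). The following hold in each fold for some constants $d\in(0,1)$, $D$ and $n_{\max}$.

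- (L1) The norms $|R|,|\mathbf w|,|\widehat{\mathbf w}|,|\boldsymbol\phi|,|\widehat{\boldsymbol\phi}|$ are at most $D$ at all arguments, and $\widehat H>d$ wherever $\widehat{\mathbf w}\ne\mathbf 0$. For some $\tau\in(0,\infty]$ such that $R$ is constant after $\tau$, both $G_j(Y_j\wedge\tau)$ and $\widehat G_j(Y_j\wedge\tau)$ exceed $d$ almost surely.
- (L2) For bounded sequences $r_H,r_T,r_C,r_\phi,r_w$,
$$\|\widehat H-H\|=O_P(r_H),\qquad \|\boldsymbol\ell\|=O_P(r_T),\qquad \Big\|\sum_j\int_0^\infty|\widehat G_j-G_j|\,dt\Big\|=O_P(r_C),$$
$$\Big\|\sum_{\mathbf a}|(\widehat{\boldsymbol\phi}-\boldsymbol\phi)(\mathbf A;\mathbf a)|\Big\|=O_P(r_\phi),\qquad \Big\|\sum_{\mathbf a}|\boldsymbol\delta(\mathbf a)|\Big\|=O_P(r_w^2).$$
- (L3) $N\le n_{\max}$.

Assumptions 1–3 are in force throughout, and they are compared with the original conditions in Section 4.3. The notation $\lesssim$ hides constants depending only on $d,D,n_{\max}$. All calculations take place on the event $\|\boldsymbol\ell\|<\infty$, whose probability tends to one.

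The first lemma concerns a single unit.

**Lemma 1.** *Fix $W$ and $j$, and drop the index $j$. Let $\widehat h=(R-\widehat q)/\widehat G$ and $\zeta=\sup\{t:S(t)>0\}$. Then*
$$\widehat Z=\Delta\,\widehat h(Y)-\int_0^Y\widehat h\,\widehat\lambda\,dt,\tag{3}$$
$$E(\widehat Z\mid W)=\mu-\widehat\mu+b,\qquad b=\int_0^\zeta S\,\widehat h\,(G-\widehat G)(\lambda-\widehat\lambda)\,dt .\tag{4}$$
*Moreover,*
$$|\widehat\mu-\mu|\lesssim\ell,\qquad |b|\lesssim\int_0^\infty|\widehat G-G|\,|\widehat\lambda-\lambda|\,dt\le\kappa\ell,\tag{5}$$
$$E(Z^2\mid W)\lesssim1,\qquad E\{(\widehat Z-Z)^2\mid W\}\lesssim(\ell+\kappa)^2.\tag{6}$$

Since $\varphi$ is linear in $\mathbf Z$, the bias of a cluster follows whatever the dependence between its units.

**Proposition 1.** *With $\rho=P(\widehat{\mathbf g}^\top\mathbf b)$,*
$$P\widehat\varphi-\Psi=P\sum_{\mathbf a}\boldsymbol\delta(\mathbf a)^\top\widehat{\boldsymbol\mu}(\mathbf a)+P\{(\widehat{\mathbf g}-\mathbf g)^\top(\boldsymbol\mu-\widehat{\boldsymbol\mu})\}+\rho.\tag{7}$$

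The next lemma converts (L2) into the norms used in the proof. It makes it unnecessary to assume a lower bound on $H$ or uniform convergence of $\widehat G_j$.

**Lemma 2.** *The following hold, also along subsequences.*

- *(a) If $r_w+r_\phi+r_H\to0$, then $|\mathbf g|\le D/d$, and both $\|\sum_{\mathbf a}|(\widehat{\mathbf w}-\mathbf w)(\mathbf a)|\|$ and $\|\widehat{\mathbf g}-\mathbf g\|$ are $O_P(r_w^2+r_\phi+r_H)$.*
- *(b) If $r_C\to0$, then $\|\boldsymbol\kappa\|=o_P(1)$.*
- *(c) If $r_T\to0$, then $\Gamma=\sum_{\mathbf a:H(\mathbf a)>0}|(\widehat{\boldsymbol\mu}-\boldsymbol\mu)(\mathbf a)|$ satisfies $\|\Gamma\|=o_P(1)$.*

### 4.2 Large sample properties

When bounding the bias, Lee et al. (Section A.4) take $r_T$ and $r_C$ to be rates in $L_2(P\times dt)$ as well. By the Cauchy–Schwarz inequality, this implies
$$P\sum_j\int_0^\infty|\widehat\lambda_j-\lambda_j|\,|\widehat G_j-G_j|\,dt=O_P(r_Tr_C).\tag{L4}$$
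Condition (L4) is assumed only where it is named. Let $\sigma^2=\operatorname{var}\varphi$, and let $\bar\rho$ be the average of $\rho$ over the folds.

**Theorem 1.** *Under Assumptions 1–3, as $m\to\infty$:*

*(i) (Consistency) If $r_w=o(1)$ and $r_T(r_H+r_\phi+r_C)=o(1)$, then $\widehat\Psi\overset p\to\Psi$.*

*(ii) (Asymptotic normality) If $r_\phi+r_H+r_T+r_C=o(1)$, $r_w=o(m^{-1/4})$ and $r_T(r_H+r_\phi+r_C)=o(m^{-1/2})$, then*
$$m^{1/2}(\widehat\Psi-\Psi-\bar\rho)\overset d\to N(0,\sigma^2).\tag{8}$$
*If (L4) also holds, then $m^{1/2}(\widehat\Psi-\Psi)\overset d\to N(0,\sigma^2)$.*

*(iii) (Variance estimation) If all five rates are $o(1)$, then $\widehat\sigma\overset p\to\sigma$. If all the conditions in (ii), including (L4), hold and $\sigma>0$, then $m^{1/2}(\widehat\Psi-\Psi)/\widehat\sigma\overset d\to N(0,1)$.*

### 4.3 Relation to the original statement

Conditions (L2) and (L3) are those of Lee et al., up to the equivalence of norms on $\mathbb R^N$. The requirements on the five rates in (i)–(iii) are also theirs. There are three differences.

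First, some conditions are dropped. Their (I5) and the second half of their (C1) are not needed. Their (L1) has $\tau=\infty$ and also requires $S_j(Y_j),\widehat S_j(Y_j)>d$. Read literally, that condition cannot hold, because $S_j(Y_j)G_j(Y_j)$ is uniform on $(0,1)$ given $W$. The present (L1) is satisfiable, and it includes the usual reading in which the bounds hold up to a finite horizon.

Second, conditions used in the original proof but not listed in the theorem are made explicit. These are continuous time, balanced folds and bounded $R$. The case $R(t)=t$ is included when true and fitted event times are bounded. Without some restriction on $R$, the variance $\sigma^2$ need not exist.

Third, (L4) is stated. Like the preceding conditions, it is already used in the original proof. The following example shows that it cannot simply be omitted.

**Example 1** (The printed rates do not imply normality). Let $N=1$, with no covariates or treatment effect, and with $w=\widehat w=H=\widehat H=1/2$ and $\phi=\widehat\phi=0$. Let $A,T,C$ be independent, with $T$ uniform on $(0,2)$ and $C$ standard exponential, and let $R(t)=1(t\le1)$. For $m>2^7$, put $\varepsilon=m^{-1/7}$ and $v(t)=\max(\varepsilon-|t-\varepsilon|,0)$, and use the deterministic fits
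$$\widehat\lambda=\lambda+\varepsilon1_{[0,2\varepsilon]},\qquad \widehat G(t)=e^{-t-v(t)} .$$
The function $\widehat G$ is nonincreasing, and (L1) holds with $d=1/10$ and $\tau=\infty$. All four true and fitted survival functions also exceed $d$ on $[0,1]$, the support of $R$.

Here $\ell=2\varepsilon^2$ and $\int|\widehat G-G|\le\int v=\varepsilon^2$. The rate requirements of (ii) therefore hold with $r_T=r_C=m^{-2/7}$ and the other rates zero. On the other hand, $S(t)\to1$ and $1-\widehat q(t)=\widehat S(1)/\widehat S(t)\to1/2$ uniformly on $[0,2\varepsilon]$, so
$$\bar\rho=b=-\varepsilon\int_0^{2\varepsilon}S\,(1-\widehat q)(e^{v}-1)\,dt\sim-\varepsilon^3/2 .$$
Since $m^{1/2}\varepsilon^3=m^{1/14}$, (8) shows that $m^{1/2}(\widehat\Psi-\Psi)\to-\infty$ in probability.

Related conditions on an integrated product of errors are imposed by Ying (2023) and Westling et al. (2024).

## 5 Discussion

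The simplification comes from the order of the steps. In (3), the fitted censoring curve is only evaluated and is never differentiated. The bias and the mean square error can therefore be read from the same expression.

Two matters are not addressed. As in the original proof, the fitted curves are continuous, so step function fits are covered only after interpolation. The results of Lee et al. on uniform inference and on modified estimators are separate statements and are not reproved.

# Supplementary Materials

## A Proofs

### A.1 Proof of Lemma 1

Since $e^{-\ell}S\le\widehat S\le e^{\ell}S$, both curves are positive on $[0,\zeta)$ and tend to zero at $\zeta$. All functions are considered on this interval, which contains $Y$ almost surely. There $q$ and $\widehat q$ are locally absolutely continuous, bounded by $D$, and equal to $R$ after $\tau$.

Up to $\tau$, the function $G\wedge\widehat G$ exceeds $d$. Otherwise it would equal $d$ at some $s\le\tau$ with $s<\zeta$, and the event $Y>s$, of probability $S(s)G(s)>0$, would violate (L1). Thus $|h|,|\widehat h|\le2D/d$, where $h=(R-q)/G$.

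From $(\widehat S\widehat q)'=-R\widehat S\widehat\lambda$ and $(Sq)'=-RS\lambda$, the product rule gives, almost everywhere,
$$\widehat q\,'=-(R-\widehat q)\widehat\lambda,\qquad \{S(\widehat q-q)\}'=S(R-\widehat q)(\lambda-\widehat\lambda).\tag{S1}$$
(The map $R\mapsto R-q$ is the operator of Ritov and Wellner (1988) and Efron and Johnstone (1990). The second identity is a differential form of the Duhamel equation; see Gill and Johansen (1990).)

Because $\widehat G^{-1}d\log\widehat G=-d(1/\widehat G)$, definition (2) reads
$$\widehat Z=\frac{\Delta R(Y)+(1-\Delta)\widehat q(Y)}{\widehat G(Y)}-\widehat q(0)-\int_0^Y\widehat q\;d(1/\widehat G).$$
By parts and the first identity in (S1), the integral equals $\widehat q(Y)/\widehat G(Y)-\widehat q(0)+\int_0^Y\widehat h\widehat\lambda\,dt$. This proves (3).

Integrating the second identity in (S1) gives
$$S(t)(q-\widehat q)(t)=\int_t^\zeta S\,\widehat G\,\widehat h\,(\lambda-\widehat\lambda)\,du.\tag{S2}$$
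By (I4), $\mathrm{pr}(Y>t\mid W)=S(t)G(t)$, and $Y$ has subdensity $SG\lambda$ on $\{\Delta=1\}$. Hence (3) gives
$$E(\widehat Z\mid W)=\int_0^\zeta S\,G\,\widehat h\,(\lambda-\widehat\lambda)\,dt.$$
Subtracting (S2) at $t=0$ proves (4).

As $S$ is nonincreasing, (S2) also gives $\sup|\widehat q-q|\lesssim\ell$. With the bound on $\widehat h$, this proves (5) and shows that $\sup|\widehat h-h|\lesssim\ell+\kappa$.

Finally, let $L=1+\int_0^T\lambda\,dt$. Applying (3) with and without hats gives $|Z|\lesssim L$ and
$$|\widehat Z-Z|=\Big|\Delta(\widehat h-h)(Y)-\int_0^Y(\widehat h-h)\lambda\,dt-\int_0^Y\widehat h\,(\widehat\lambda-\lambda)\,dt\Big|\lesssim(\ell+\kappa)L .$$
Given $W$, the variable $L-1=-\log S(T)$ is standard exponential. Thus $E(L^2\mid W)=5$, and (6) follows. ∎

### A.2 Proof of Proposition 1

By the definition of $\boldsymbol\delta$ and by (4),
$$P\widehat\varphi=P\sum_{\mathbf a}(\mathbf w+\boldsymbol\delta)(\mathbf a)^\top\widehat{\boldsymbol\mu}(\mathbf a)+P\{\widehat{\mathbf g}^\top(\boldsymbol\mu-\widehat{\boldsymbol\mu})\}+\rho .$$
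Subtract (1). The result is (7), because (I3) gives
$$P\sum_{\mathbf a}\mathbf w(\mathbf a)^\top(\widehat{\boldsymbol\mu}-\boldsymbol\mu)(\mathbf a)=P\{\mathbf g^\top(\widehat{\boldsymbol\mu}-\boldsymbol\mu)\}.\tag{S3}$$
∎

### A.3 Proof of Lemma 2

(a) By (C1),
$$(\widehat{\mathbf w}-\mathbf w)(\mathbf a)=\boldsymbol\delta(\mathbf a)-E\{(\widehat{\boldsymbol\phi}-\boldsymbol\phi)(\mathbf A;\mathbf a)\mid\mathbf X,N\},$$
so Jensen's inequality gives the rate for the weights.

On the event $\{\mathbf w\ne\mathbf 0,\ H<d\}$, (L1) forces $|\widehat{\mathbf w}-\mathbf w|+|\widehat H-H|\ge|\mathbf w|\wedge(d-H)>0$. The left side has norm $o_P(1)$ and the lower bound does not depend on $m$, so this event is null. Thus $\mathbf g=\mathbf w/(H\vee d)$ and $\widehat{\mathbf g}=\widehat{\mathbf w}/(\widehat H\vee d)$. It follows that $|\mathbf g|\le D/d$ and $|\widehat{\mathbf g}-\mathbf g|\lesssim|\widehat{\mathbf w}-\mathbf w|+|\widehat H-H|$.

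(b) This is the monotonicity argument of Pólya's theorem. The function $G_j$ is continuous, bounded and monotone, so its modulus of continuity $\omega_j(u)$ tends to zero with $u$. Extend $G_j$ and $\widehat G_j$ by one to negative times. The value $\widehat G_j(t)$ lies between the averages of $\widehat G_j$ over $[t,t+u]$ and $[t-u,t]$, so
$$\kappa_j\le\omega_j(u)+u^{-1}\int_0^\infty|\widehat G_j-G_j|\,dt .$$
Take norms, let $m\to\infty$, and then let $u\to0$ using dominated convergence.

(c) Split the sum according to whether $H(\mathbf a)\ge u$. By (5),
$$\|\Gamma\|^2\lesssim u^{-1}\|\boldsymbol\ell\|^2+P\sum_{\mathbf a}1\{0<H(\mathbf a)<u\}.$$
Again let $m\to\infty$ and then $u\to0$. ∎

### A.4 Proof of Theorem 1

Cross-fitting is used in the standard way (Chernozhukov et al., 2018). Given the other folds, fold $k$ is an independent sample from $P$. For any $f$ fitted on the other folds, Chebyshev's and Markov's inequalities therefore give
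$$(\mathbb P_m^k-P)f=O_P(m^{-1/2}\|f\|),\qquad \mathbb P_m^kf^2=O_P(\|f\|^2).\tag{S4}$$
Since $|\widehat{\mathbf g}|\le D/d$, (5), (7) and the Cauchy–Schwarz inequality give
$$|P\widehat\varphi-\Psi-\rho|\lesssim O_P(r_w^2)+\|\widehat{\mathbf g}-\mathbf g\|\,\|\boldsymbol\ell\|,\qquad |\rho|\lesssim\|\boldsymbol\kappa\|\,\|\boldsymbol\ell\|.\tag{S5}$$

*(i) Consistency.* By (6) and $\kappa_j\le1$, $\|\widehat\varphi\|\lesssim1+\|\boldsymbol\ell\|=O_P(1)$. By (S4), it therefore suffices to show that $P\widehat\varphi\overset p\to\Psi$. Every subsequence has a further subsequence along which $r_H+r_\phi+r_C\to0$ or $r_T\to0$. In the first case, apply (S5) and Lemma 2(a,b). In the second, (5), (7), (S3) and Lemma 2(c) give
$$|P\widehat\varphi-\Psi|\lesssim O_P(r_w^2)+\|\boldsymbol\ell\|+\|\Gamma\|=o_P(1).$$

In (ii) and (iii), all five rates tend to zero. Then $\mathbf g$ is bounded, so $\|\varphi\|<\infty$ by (6). Also $P\varphi=\Psi$, by (1), (C1) and (4) without hats. Suppressing arguments,
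$$\widehat\varphi-\varphi=\sum_{\mathbf a}(\widehat{\mathbf w}-\mathbf w+\widehat{\boldsymbol\phi}-\boldsymbol\phi)^\top\widehat{\boldsymbol\mu}+\sum_{\mathbf a}(\mathbf w+\boldsymbol\phi)^\top(\widehat{\boldsymbol\mu}-\boldsymbol\mu)+(\widehat{\mathbf g}-\mathbf g)^\top\mathbf Z+\widehat{\mathbf g}^\top(\widehat{\mathbf Z}-\mathbf Z).$$
Hence (6) and Lemma 2 yield
$$\|\widehat\varphi-\varphi\|\lesssim O_P(r_w^2+r_\phi+r_H)+\|\Gamma\|+\|\boldsymbol\ell\|+\|\boldsymbol\kappa\|=o_P(1).\tag{S6}$$

*(ii) Asymptotic normality.* In each fold,
$$\mathbb P_m^k\widehat\varphi-\Psi-\rho=(\mathbb P_m^k-P)\varphi+(\mathbb P_m^k-P)(\widehat\varphi-\varphi)+(P\widehat\varphi-\Psi-\rho).$$
The second term is $o_P(m^{-1/2})$ by (S4) and (S6). The third is $O_P\{r_w^2+r_T(r_\phi+r_H)\}=o_P(m^{-1/2})$ by (S5) and Lemma 2(a). The first terms are independent across folds, and each, multiplied by $m^{1/2}$, converges to $N(0,K\sigma^2)$. Averaging over folds proves (8). Under (L4), (5) gives $\bar\rho=O_P(r_Tr_C)=o_P(m^{-1/2})$.

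*(iii) Variance estimation.* Give each cluster in fold $k$ the weight $1/(Km_k)$. Then $\widehat\sigma$ is the weighted standard deviation of the fitted values $\widehat\varphi_k$. Let $\widetilde\sigma$ be that of the values $\varphi$, so that $\widetilde\sigma\overset p\to\sigma$ by the law of large numbers. A standard deviation is a seminorm bounded by the root mean square, so (S4) and (S6) give
$$|\widehat\sigma-\widetilde\sigma|^2\le\frac1K\sum_k\mathbb P_m^k(\widehat\varphi_k-\varphi)^2=o_P(1).$$
The studentized limit follows from (ii) and Slutsky's lemma. ∎
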